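# Misspecified Regression under Covariate Shift with Arbitrary Function Classes: The Optimal Sample Overhead Is $C\log C$

Claude

*Autonomous unpublished manuscript*

## Abstract

When test covariates have density ratio at most $C$ against training covariates, least squares can multiply the squared approximation error of a model class by $C$. Amortila, Cao and Krishnamurthy (2024) showed how to avoid this *misspecification amplification* for finite classes, and left infinite classes open. We extend their theorem to arbitrary bounded classes and determine the worst-case statistical cost. Our estimator is proper, does not know the misspecification level, and satisfies an oracle inequality for the worst-case test error without any uniform approximation assumption. For every class, under a mild normalization, its test error is at most $9+\eta$ times the squared misspecification, plus a constant times the well-specified, shift-free minimax risk at sample size $n/(C\log(eC))$. No logarithm of the sample size is lost, and the overhead $C\log C$ cannot be reduced in general. For uniform entropy of order $\gamma^{-p}$, the optimal worst-case statistical term is of order $(C\log(eC)/n)^{2/(2+p)}$, for every $p>0$.

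## 1 Introduction

Predictors are often used on inputs that were rare in their training data. Covariate shift models this situation: the regression function stays fixed, while the probability of any set of inputs may grow by a factor of up to $C$. A training error bound then becomes a test error bound that is $C$ times larger.

This conversion is especially costly under misspecification. Suppose that a class $\mathcal F$ approximates the regression function within $\varepsilon_\infty$ in supremum norm. Amortila, Cao and Krishnamurthy (2024) showed that least squares can have test error of order $C\varepsilon_\infty^2$ with unlimited data. Their main theorem gives an estimator, disagreement-based regression (DBR), with test error $17\varepsilon_\infty^2+O(C\log(|\mathcal F|/\delta)/n)$.

Their analysis is a union bound over $\mathcal F$, and the extension to infinite classes is the first open problem they list. Here even the target rate is unclear. If a class can be learned at rate $n^{-2/(2+p)}$ without shift, does shift multiply the error by $C$, divide the sample size by $C$, or do something else? This paper answers that question.

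### 1.1 Contributions

1. We give an estimator, *witness-based regression* (WBR), that avoids amplification for arbitrary bounded classes (Theorem 2.1). In its guarantee, $\log|\mathcal F|$ can be replaced by the local $L_2$ entropy at the target accuracy times $\log(eC)$. For finite classes it recovers the main theorem of Amortila et al. up to the constant in the statistical term, and lowers the factor $17$ to $9+\eta$.

2. We compare the shifted, misspecified problem with the classical one, class by class (Theorem 4.1). Misspecification costs an additive $\Theta(\varepsilon_\infty^2)$. Shift reduces the effective sample size to between $n/(C\log(eC))$ and order $n/C$. The constants do not depend on the class.

3. We show that the logarithm is necessary for every entropy exponent $p>0$ (Theorem 4.2). This holds without misspecification, for improper learners, and for test distributions fixed before the data are drawn.

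The main technical step is to cover the adversary's reweightings together with the functions. A short list of reweightings approximately certifies the worst-case distance between any two nearby functions.

## 2 Misspecified regression with arbitrary function classes

We observe $n$ i.i.d. pairs $(x,y)$ with covariate marginal $P$ and regression function $f^\star(x)=\mathbb E[y\mid x]$. For a measure $\mu$, write $\mu[u]=\int u\,d\mu$ and $\|u\|_\mu^2=\mu[u^2]$. Most proofs for this section are in Appendix A.

**Assumption 2.1 (Bounded covariate shift).** The test distribution has regression function $f^\star$, and its covariate marginal $Q$ satisfies $dQ/dP\le C$.

**Assumption 2.2 (Boundedness).** The labels and all members of $\mathcal F$ take values in $[-1,1]$.

Both assumptions hold throughout. The goal is to make $R_{\rm test}(f)=\|f-f^\star\|_Q^2$ small without data from $Q$. To avoid measurability questions we take $\mathcal F$ to be countable and break ties by a fixed enumeration. A class with a countable pointwise dense subclass can be replaced by that subclass.

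The next assumption is used in the corollaries, but not in the main theorem.

**Assumption 2.3 ($L_\infty$-misspecification).** Some $\bar f\in\mathcal F$ satisfies $\|\bar f-f^\star\|_\infty\le\varepsilon_\infty$.

Worst-case test error is the square of the seminorm
$$\|u\|_{P,C}:=\sup_{q\in\mathcal Q(P,C)}\|u\|_{qP},\qquad \mathcal Q(P,C):=\{q:\ 0\le q\le C,\ P[q]\le1\}.$$
It satisfies $\|u\|_P\le\|u\|_{P,C}\le\|u\|_\infty$ and the conditional value-at-risk formula (Rockafellar and Uryasev, 2000)
$$\|u\|_{P,C}^2=\min_{t\ge0}\{t+C\,P[(u^2-t)_+]\}.\tag{1}$$
Take the least $t\ge0$ with $P(u^2>t)\le1/C$. The supremum is attained by the probability density $q_u$ that equals $C$ on $\{u^2>t\}$, is constant on $\{u^2=t\}$, and vanishes elsewhere. We also use
$$\|u\|_{P,C}\le r\quad\Longrightarrow\quad P(|u|>r)\le\frac1C\quad\text{and}\quad C\,P[u^2\mathbf 1\{|u|>r\}]\le r^2.\tag{2}$$
If the first conclusion failed, conditioning on $\{|u|>r\}$ would give a norm above $r$. The second follows by taking $q=C\mathbf 1\{|u|>r\}$.

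For $\gamma\in(0,1]$ we use three standard complexity measures.

- $N_\infty(\gamma)\le|\mathcal F|$ is the covering number of $\mathcal F$ at radius $\gamma$ in supremum norm.
- The *uniform local entropy* $D(\gamma)$ is the least $D\ge1$ with the following property. For every finitely supported probability measure $\mu$, every $s\ge\gamma$ and every $f\in\mathcal F$, the set $\{f'\in\mathcal F:\|f'-f\|_\mu\le2s\}$ is covered by at most $e^D$ balls of $L_2(\mu)$-radius $s$ centered in $\mathcal F$.
- The *fat-shattering dimension* $\operatorname{fat}(\gamma)$ is the largest number of points $x_i$, with levels $t_i$, such that each sign pattern $(\sigma_i)$ has an $f\in\mathcal F$ with $\sigma_i(f(x_i)-t_i)\ge\gamma$ for all $i$. We replace the value zero by one.

Our bounds involve
$$\Lambda(\gamma,C):=\min\big\{\log(eN_\infty(\gamma)),\ \ D(\gamma)\log(eC),\ \ \operatorname{fat}(\gamma)\log(eC/\gamma)\big\}.$$
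The letter $K$ denotes a constant that may change between occurrences. It depends only on the accuracy parameter of the statement at hand, called $\eta$, $\alpha$ or $\beta$.

### 2.1 Limitations of covering the function class

Running DBR on a supremum-norm net replaces $|\mathcal F|$ by $N_\infty(\gamma)$. This is infinite already for thresholds on the line.

Alternatively, one can learn optimally under $P$ and multiply by the density ratio. When $D(\gamma)\asymp\gamma^{-p}$, this gives $C\varepsilon_\infty^2+Cn^{-2/(2+p)}$. Both terms are too large by a power of $C$.

A third option is to cover $\mathcal F$ in supremum norm on the sample. The general bounds on such covers carry factors $\log^2n$ (Alon et al., 1997) or $\log^{1+\epsilon}n$ (Rudelson and Vershynin, 2006). Aiyer et al. (2026) obtain $O(\log n)$ for fixed scale and dimension. Thresholds show that the size of these covers must grow with $n$. The lists constructed below have size independent of $n$.

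### 2.2 Main result: Witness-based regression

To distinguish $f$ from $f'$, one can correlate the residuals with $u=f-f'$ under its worst reweighting $q_u$. There are too many such tests to control them all. However, the test for another difference $v$ also works for $u$ if the two have similar norms and are close *under the single reweighting $q_v$*. They may be far apart elsewhere.

Fix $\eta\in(0,1]$ and put $\alpha=\eta/100$.

**Definition 2.1 (Witness list).** Let $\hat P$ be a finitely supported probability measure, let $g\in\mathcal F$ and $r>0$, and put $G=\{f\in\mathcal F:\|f-g\|_{\hat P,C}\le r\}$. A set $V\subset\mathcal F-\mathcal F$ is a *witness list* for $(\hat P,g,r)$ if every $u\in G-G$ has a $v\in V$ with
$$\|u-v\|_{q_v\hat P}\le\alpha r\qquad\text{and}\qquad\|v\|_{\hat P,C}\ge\|u\|_{\hat P,C}-\alpha r.$$
Here $q_v$ is computed under $\hat P$.

Finite witness lists exist because $\mathcal F$ is totally bounded on a finite set.

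One round of WBR takes a center $g\in\mathcal F$ and a fresh batch of $m$ examples with empirical covariate measure $\hat P$. For $i\ge0$, let $r_i=2^i\sqrt{C/m}$ and let $V_i$ be a smallest witness list for $(\hat P,g,r_i)$. Put $w_v=q_vv/\|v\|_{\hat P,C}$, with $w_v=0$ if the norm is zero. Define
$$\mathcal L(f):=\sup_{i\ge0}\max_{v\in V_i}\left\{\Big|\frac1m\sum_{t=1}^mw_v(x_t)(y_t-f(x_t))\Big|-\sqrt{\frac{2C(\log|V_i|+i)}m}\right\}+6\alpha\|f-g\|_{\hat P,C}.\tag{3}$$
The next center minimizes $\mathcal L$ over $\mathcal F$ to within $m^{-1/2}$. WBR starts at any member of $\mathcal F$ and runs $T=\lfloor\log_2(n+1)\rfloor$ rounds on disjoint batches of sizes $1,2,\dots,2^{T-1}$. It returns the last center $\hat f$.

**Theorem 2.1 (Main result for WBR).** *Fix $C\ge1$ and $\eta\in(0,1]$. For every training distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
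$$\|\hat f-f^\star\|_{P,C}\le(3+\eta)\inf_{f\in\mathcal F}\|f-f^\star\|_{P,C}+K\inf_{\gamma\in(0,1]}\left\{\gamma+\sqrt{\frac{C(\Lambda(\gamma,C)+\log(1/\delta))}n}\right\}.$$

Two corollaries put this in the forms used by Amortila et al.

**Corollary 2.1 (Covariate shift).** *Under Assumption 2.3, run WBR with parameters $C$ and $\eta/10$. With probability at least $1-\delta$, simultaneously for all test distributions satisfying Assumption 2.1,*
$$R_{\rm test}(\hat f)\le(9+\eta)\varepsilon_\infty^2+K\inf_{\gamma\in(0,1]}\left\{\gamma^2+\frac{C(\Lambda(\gamma,C)+\log(1/\delta))}n\right\}.$$
*The same bound without $\log(1/\delta)$ holds in expectation.*

**Corollary 2.2 (Tail guarantee).** *For each $\eta\in(0,1]$ there is $c\in(0,1/2]$ with the following property. Under Assumption 2.3, let $\tau\in(0,2]$ satisfy $\tau\ge(2+\eta)\varepsilon_\infty$, and put $C_\tau=1+n\tau^2/\Lambda(c\tau,1)$. With parameters chosen from $(\mathcal F,n,\tau,\eta,\delta)$, WBR satisfies, with probability at least $1-\delta$,*
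$$P\big[\mathbf 1\{|\hat f-f^\star|\ge\tau+\varepsilon_\infty\}(\hat f-f^\star)^2\big]\le K\,\frac{\Lambda(c\tau,C_\tau)+\log(1/\delta)}n.$$

**Comparison with DBR.** Theorem 2.1 of Amortila et al. bounds this tail, with $\varepsilon_\infty^2$ subtracted from the squared error, by $160\log(2|\mathcal F|/\delta)/(3n)$ when $\tau\ge3\varepsilon_\infty$. Since $\Lambda\le\log(e|\mathcal F|)$, Corollary 2.2 contains that statement up to a numerical constant, which we have not optimized. They also obtain approximation factor $10$ with a slow $n^{-1/2}$ term. Corollary 2.1 gives $9+\eta$ with the fast term.

**No uniform approximation.** Theorem 2.1 competes with the best worst-case test error in the class. That error can be small when $\varepsilon_\infty$ is of order one, for instance if the class is inaccurate only on a set of probability much less than $1/C$.

**Computation.** Like DBR, WBR is a statistical construction. We do not claim an efficient implementation.

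#### 2.2.1 Extensions

WBR takes $C$ as an input. Under Assumption 2.3 this can be avoided.

**Proposition 2.1 (Adapting to the shift).** *Under Assumption 2.3, there is a proper estimator that depends only on $\mathcal F,\eta,\delta$ and satisfies the following with probability at least $1-\delta$. For all $C\ge1$,*
$$\|\hat f-f^\star\|_{P,C}\le(3+\eta)\varepsilon_\infty+KB(C),$$
$$B(C):=\inf_{\gamma\in(0,1]}\left\{\gamma+\sqrt{\frac{C(\Lambda(\gamma,C)+\log(\log(eC)/\delta))}n}\right\}.$$

The additional $\log\log(eC)$ is dominated by each of the last two terms defining $\Lambda$.

## 3 Proof of Theorem 2.1

We first bound the size of witness lists, then use them to compare empirical and population norms, and finally show that each round contracts the error. Fix $\gamma$ with $\Lambda:=\Lambda(\gamma,C)<\infty$, and write
$$b_m(\delta):=\gamma+\sqrt{C(\Lambda+\log(1/\delta))/m}.$$

**Step 1: Short witness lists.** The following lemma is the core of the argument.

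**Lemma 3.1 (Agreement).** *For each $\alpha\in(0,1]$ there is $K$ with the following property. Let $\hat P$ be a finitely supported probability measure, $g\in\mathcal F$ and $r\ge K\gamma$. Let $(q_k,f_k)_{k\in\mathcal I}$ be a finite family in $\mathcal Q(\hat P,C)\times\mathcal F$ with $\|f_k-g\|_{\hat P,C}\le r$. Then some $\mathcal I'\subset\mathcal I$ with $|\mathcal I'|\ge e^{-K\Lambda}|\mathcal I|$ satisfies*
$$\|f_k-f_l\|_{q_k\hat P}\le\alpha r\qquad\text{for all }k,l\in\mathcal I'.$$

The proof is in Appendix A.1. Values of $|f_k-g|$ up to $r\cdot\mathrm{poly}(C)$ are determined well enough by $O(D(\gamma))$ sampled points, each of which costs $O(\log(eC))$ to describe. Describing larger values in this way would introduce $\log(1/r)$. For those values, an information argument finds one set of probability at most $1/C$ that contains nearly all their mass, for a large subfamily.

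**Lemma 3.2 (List size).** *If $r\ge K\gamma$, then $(\hat P,g,r)$ has a witness list with $\log|V|\le K\Lambda$.*

*Proof.* Call $u,v\in G-G$ *close* if $\|u-v\|_{q_u\hat P}$ and $\|u-v\|_{q_v\hat P}$ are both at most $\alpha r$. In that case
$$\|v\|_{\hat P,C}\ge\|v\|_{q_u\hat P}\ge\|u\|_{\hat P,C}-\alpha r,$$
so $v$ is a witness for $u$.

Take a finite family $u_k=f_k-f_k'$, with $f_k,f_k'\in G$, in which no two members are close. Apply Lemma 3.1 with accuracy $\alpha/2$ to $(q_{u_k},f_k)$, and then to the surviving pairs $(q_{u_k},f_k')$. All remaining differences are close, so at most one remains. The family therefore has at most $e^{K\Lambda}$ members. A largest such family is a witness list. ∎

**Step 2: Uniform convergence.** Witness lists on a doubled sample give the next lemma, proved in Appendix A.2.

**Lemma 3.3 (Concentration).** *Let $\hat P$ be the empirical measure of $m$ independent draws from $P$. Each statement holds with probability at least $1-\delta$.*

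*(i) For a fixed $u$ with $\|u\|_\infty\le2$,*
$$\big|\|u\|_{\hat P,C}-\|u\|_{P,C}\big|\le8\sqrt{C\log(6/\delta)/m}.$$

*(ii) For a fixed $\bar f\in\mathcal F$ and all $f\in\mathcal F$,*
$$\|f-\bar f\|_{P,C}\le(1+13\alpha)\|f-\bar f\|_{\hat P,C}+Kb_m(\delta).$$

**Step 3: Analysis of $\hat f$.** Fix $\bar f\in\mathcal F$ and let $\varepsilon=\|\bar f-f^\star\|_{P,C}$.

**Lemma 3.4 (One round).** *For a fixed center $g$, with probability at least $1-\delta$,*
$$\mathcal L(\bar f)\le\varepsilon+6\alpha\|g-\bar f\|_{P,C}+Kb_m(\delta),\tag{4}$$
$$\|f-\bar f\|_{P,C}\le(1+13\alpha)\big(\mathcal L(f)+\mathcal L(\bar f)\big)+Kb_m(\delta)\quad\text{for all }f\in\mathcal F.\tag{5}$$

*Proof.* The definition of $w_v$ and Cauchy–Schwarz give
$$\hat P[w_vv]=\|v\|_{\hat P,C},\qquad|\hat P[w_vh]|\le\|h\|_{q_v\hat P}\le\|h\|_{\hat P,C},\qquad\hat P[w_v^2]\le C.\tag{6}$$
Conditionally on the covariates, the lists are fixed. By Hoeffding's inequality, $|m^{-1}\sum_tw_v(x_t)(y_t-f^\star(x_t))|$ exceeds $z$ with probability at most $2e^{-mz^2/(2C)}$. A union bound over $i$ and $v\in V_i$ shows that, with probability at least $1-\delta/4$,
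$$\mathcal L(\bar f)\le\|\bar f-f^\star\|_{\hat P,C}+6\alpha\|g-\bar f\|_{\hat P,C}+\sqrt{2C\log(16/\delta)/m}.$$
Two applications of Lemma 3.3(i), each at level $\delta/4$, give (4).

For (5), let $u=f-\bar f$ and $a=\|f-g\|_{\hat P,C}+\|\bar f-g\|_{\hat P,C}$. Choose the least $i$ with $r_i\ge\max\{a,K\gamma\}$, where $K$ is from Lemma 3.2. Then $r_i\le2a+Kb_m(\delta)$. By (6), a witness $v\in V_i$ for $u$ satisfies
$$\hat P[w_vu]\ge\|u\|_{\hat P,C}-2\alpha r_i.$$
Since $2\sqrt{2i}\le\alpha2^i+K$, Lemma 3.2 bounds twice the square-root penalty at level $i$ by $\alpha r_i+Kb_m(\delta)$. The quantity $\hat P[w_vu]$ is the difference of the residual correlations of $\bar f$ and $f$ in (3). Hence
$$\|u\|_{\hat P,C}\le\mathcal L(f)+\mathcal L(\bar f)-6\alpha a+3\alpha r_i+Kb_m(\delta)\le\mathcal L(f)+\mathcal L(\bar f)+Kb_m(\delta).$$
Lemma 3.3(ii) at level $\delta/4$ gives (5). ∎

Let $e_t$ be the $\|\cdot\|_{P,C}$-distance from the $t$-th center to $\bar f$. Apply Lemma 3.4 in round $t$, conditionally on earlier batches, with failure probability $\delta2^{-(T-t+1)}$. That batch has size at least $2^{-(T-t)}n/4$. Since $\alpha\le1/100$, approximate minimization of $\mathcal L$ gives, with probability at least $1-\delta$ and for all $t$,
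$$e_t\le(2+26\alpha)\varepsilon+14\alpha\,e_{t-1}+K2^{T-t}b_n(\delta).$$
We have $e_0\le2$ and $14\alpha<1/4$. Unrolling the recursion yields
$$e_T\le\frac{2+26\alpha}{1-14\alpha}\,\varepsilon+2\cdot4^{-T}+Kb_n(\delta)\le(2+\eta)\varepsilon+Kb_n(\delta).$$
Add $\varepsilon$ by the triangle inequality. Finally, choose $\bar f$ and $\gamma$ within $n^{-1/2}$ of the two infima in the theorem. Both choices are deterministic. ∎

## 4 Applications to minimax rates

Let $\mathfrak M(n,C,\varepsilon_\infty)$ be the minimax value of $\mathbb E R_{\rm test}(\hat f)$ over training and test distributions satisfying Assumptions 2.1–2.3. Estimators may be randomized and improper. Write $\mathfrak M_0(n)=\mathfrak M(n,1,0)$ for the well-specified minimax risk without shift. The proofs for this section are in Appendix B.

### 4.1 A comparison for every class

A *null point* is an input at which all members of $\mathcal F$ agree. It lets the training distribution waste samples. Without one, shift may cost nothing, as for the class of constants. We also keep predictions away from $\pm1$, where bounded labels are necessarily noiseless.

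**Theorem 4.1 (The cost of shift and misspecification).** *Suppose that $\mathcal F$ takes values in $[-1/2,1/2]$ and has a null point. For $\eta\in(0,1]$, $C\ge1$ and $n\ge C\log(eC)$,*
$$\frac12\,\mathfrak M_0\!\left(\left\lceil\frac{2n}C\right\rceil\right)\le\mathfrak M(n,C,\varepsilon_\infty)\le(9+\eta)\varepsilon_\infty^2+K\,\mathfrak M_0\!\left(\left\lfloor\frac n{C\log(eC)}\right\rfloor\right).$$
*WBR attains the upper bound, even if the test distribution is chosen after training. If the domain is infinite and $\varepsilon_\infty\le1/2$, then also $\mathfrak M(n,C,\varepsilon_\infty)\ge\varepsilon_\infty^2$.*

The theorem requires neither convexity nor regular growth of the entropy.

### 4.2 The logarithm is necessary

**Theorem 4.2 (Polynomial entropy).** *Fix $p>0$. If $D(\gamma)\le A\gamma^{-p}$ for all $\gamma\in(0,1]$, then*
$$\mathfrak M(n,C,\varepsilon_\infty)\le10\varepsilon_\infty^2+O_A\!\left(\Big(\frac{C\log(eC)}n\Big)^{2/(2+p)}\right).$$
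*Conversely, there is a class $\mathcal F_p$ that satisfies the hypotheses of Theorem 4.1, has $D(\gamma)=O_p(\gamma^{-p})$, and obeys*
$$\mathfrak M(n,C,\varepsilon_\infty)=\Omega\!\left(\varepsilon_\infty^2+\Big(\frac{C\log(eC)}n\Big)^{2/(2+p)}\right)$$
*for all $C\ge64$, $n\ge C\log(eC)$ and $\varepsilon_\infty\in[0,1/2]$.*

For this class $\mathfrak M_0(m)=O_p(m^{-2/(2+p)})$. Thus $C\log(eC)$ in Theorem 4.1 cannot be replaced by any function that is $o(C\log C)$.

## 5 Related work

**Misspecification and covariate shift.** The closest work is Amortila et al. (2024), from which we take the model and the form of the tail guarantee. Ma, Pathak and Wainwright (2023) obtain effective sample size $n/C$ for well-specified kernel regression. Theorem 4.2 shows that this does not extend to general classes. Kpotufe and Martinet (2018) and Zamolodtchikov (2026) treat smoothness classes under other measures of shift. Li, Han and Jun (2026) obtain the optimal proper approximation factor $3$ for $L_1$ error under the training distribution, with extensions to infinite classes. We are not aware of an earlier class-by-class comparison such as Theorem 4.1.

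**Estimation by testing.** Local entropy goes back to Le Cam (1973) and Birgé (1983). The objective (3) is a localized minimum-distance criterion, and its factor $3$ arises as in Yatracos (1985). The idea of covering tests instead of predictors appears in Hu, Peale and Reingold (2022), whose characterizations allow polynomial factors in the accuracy. Our contribution here is Lemma 3.1, which bounds the number of tests needed for all bounded reweightings by ordinary local entropy.

**Proof techniques.** We use the classical double-sample argument and the covering bounds of Haussler (1995) and Mendelson and Vershynin (2003). Hiding informative points among random ones in Lemma A.1 is inspired by encoding proofs of the sunflower lemma (Alweiss et al., 2021; Rao, 2020). The subsequent choice of a time with small information gain is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

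## 6 Discussion

Amplification can be avoided for arbitrary learnable classes, with a sample overhead of order $C\log C$ that is optimal in the worst case. Three questions remain. We have not characterized the classes that need the logarithm. We have not optimized the dependence on $\eta$, and do not address the best approximation factor. Finally, our proof uses independent batches, so an application to online reinforcement learning would need a version for adaptively collected data.

## A Proofs for Sections 2 and 3

### A.1 The agreement lemma

In this subsection, write $P$ for the finitely supported measure in Lemma 3.1, and put $D=D(\gamma)$. Let
$$U=\{(f-g)/r:f\in\mathcal F\},\qquad U_1=\{u\in U:\|u\|_{P,C}\le1\}.$$
Note that $0\in U$. Normalizing a measure and iterating the definition of $D$ gives the following fact.

**(Cov)** Let $\mu$ be finitely supported with mass at most one, and let $B\ge\sigma\ge\gamma/r$. Every $L_2(\mu)$-ball of radius $B$ in $U$ has a $\sigma$-cover of log-size at most $D\lceil\log_2(B/\sigma)\rceil$.

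We first deal with very large values.

**Lemma A.1 (A common set for large values).** *For each $\beta\in(0,1]$ there is $K$ such that, if $r\ge K\gamma$, the following holds for some $L\in[2,(eC)^K]$. Every finite family $(u_k)_{k\in\mathcal I}$ in $U_1$ has a subfamily of relative size at least $e^{-KD\log(eC)}$, and a set $R$ with $P(R)\le1/C$, such that each member of the subfamily satisfies*
$$\rho(u_k,R):=C\,P[u_k^2\mathbf 1\{|u_k|\ge L\}\mathbf 1_{R^c}]\le\beta.$$

*Proof.* Put $\zeta=\beta/36$, $\sigma^2=\zeta/24$ and $m=\lceil D\rceil$, and assume $\gamma/r\le\sigma$. Let $j_0=\lceil K_0\log(eC)\rceil$, with $K_0$ chosen below, and let $L=2^{j_0}$. For $j\ge j_0$ define $E_j(u)=\{2^j\le|u|<2^{j+1}\}$. By (2),
$$\sum_{j\ge j_0}C4^jP(E_j(u))\le1\qquad(u\in U_1).\tag{7}$$
Define a distribution on pairs $(j,x)$ by
$$\lambda_u(j,x)=\frac{j_0}j\,C4^jP(x)\mathbf 1\{x\in E_j(u)\}.$$
Put the remaining mass on a blank symbol, to which we assign level $0$.

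Let $\theta$ be uniform on $\mathcal I$ and write $u=u_\theta$. Given $\theta$, draw $Z_i=(J_i,X_i)$, for $i\le m$, independently from $\lambda_u$. By (7), $\mathbb E[J_i\mid\theta]\le j_0$. We first show that the mutual information satisfies
$$I(\theta;Z_1,\dots,Z_m)\le\zeta mj_0.\tag{8}$$

*Hiding the points.* Form a list $\Gamma_i$ of length $4^{J_i}$. Place $X_i$ at a uniform position $\kappa_i$ and fill the other positions with independent draws from $P$. A blank gives the empty list and $\kappa_i=0$. Since $(\Gamma_i,\kappa_i)$ determines $Z_i$, the left side of (8) is at most
$$\sum_iI(\theta;\Gamma_i)+H(\kappa\mid\Gamma).$$

A nonnegative integer variable with mean at most $a$ has entropy at most $\log(e(1+a))$. This applies to $J_i$ with $a=j_0$.

Given $\theta$ and $J_i=j\ge j_0$, the list has density $4^{-j}\sum_{x\in\Gamma_i}\mathbf 1\{x\in E_j(u)\}/P(E_j(u))$ relative to an i.i.d. list from $P$. Under the true conditional law, the mean of this density is at most
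$$1+\frac1{4^jP(E_j(u))}\le\frac{2C}{\Pr(J_i=j\mid\theta)}.$$
By Jensen's inequality, the logarithm of this quantity bounds the relative entropy. Averaging gives $I(\theta;\Gamma_i\mid J_i)\le\log(2C)+H(J_i\mid\theta)$. Therefore
$$I(\theta;\Gamma_i)\le\log(2C)+2\log(e(1+j_0)).\tag{9}$$

*Recovering the positions.* Let $\mu_i$ be the empirical probability measure of $\Gamma_i$, or zero for an empty list. Put $\mu=(mj_0)^{-1}\sum_iJ_i\mu_i$. This measure is determined by $\Gamma$, and its mass $M$ satisfies $\mathbb EM\le1$.

The hidden point contributes at most $4$ to $\|u\|_{\mu_i}^2$, and $\|u\|_P\le1$. Hence $\mathbb E[\|u\|_{\mu_i}^2\mid\theta,J_i]\le5$ and $\mathbb E\|u\|_\mu^2\le5$.

Let $B=1+\lfloor\|u\|_\mu\rfloor$, so that $\mathbb EB\le4$. For each value of $(\Gamma,B)$, fix a $\sigma$-cover of the radius-$B$ ball about zero in $U$, using (Cov) with the measure $\mu/(1+M)$. Let $\tilde u$ be an element covering $u$. Then
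$$H(\tilde u\mid\Gamma)\le3+D\big(3+\log_2(1/\sigma)\big),\qquad\mathbb E\|u-\tilde u\|_\mu^2\le2\sigma^2.\tag{10}$$

Call $i$ *bad* if $\|u-\tilde u\|_{\mu_i}>1/2$. If $i$ is neither blank nor bad, then $|\tilde u(X_i)|\ge2^{J_i}/2$. In that case, the number of positions in $\Gamma_i$ with this property is at most
$$4\|\tilde u\|_{\mu_i}^2\le8\|u\|_{\mu_i}^2+2.$$
Describe $\kappa_i$ by first saying whether $i$ is bad. Then give its index among all positions if it is, and among these candidate positions if it is not. This shows that
$$H(\kappa_i\mid\Gamma,\tilde u)\le\log2+\log42+4\log4\cdot\mathbb E\big[J_i\|u-\tilde u\|_{\mu_i}^2\big].$$
By (10), the sum over $i$ is at most $5m+12\sigma^2mj_0$. Together with (9) and (10), this gives
$$\frac{I(\theta;Z_1,\dots,Z_m)}m\le\log(2C)+2\log(e(1+j_0))+11+\log_2(1/\sigma)+\frac{\zeta j_0}2.$$
Taking $K_0$ large in terms of $\beta$ proves (8).

*Finding the set.* By the chain rule, some $i<m$ satisfies $I(\theta;Z_{i+1}\mid S)\le\zeta j_0$, where $S=(Z_1,\dots,Z_i)$. Define
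$$p_S(j,x)=\Pr(x\in E_j(u)\mid S),\qquad R_S=\{x:p_S(j,x)\ge2^{-j}\text{ for some }j\ge j_0\}.$$
Markov's inequality and (7) give $P(R_S)\le\sum_j2^j\,\mathbb E[P(E_j(u))\mid S]\le1/C$.

On the support of $\lambda_u$, the ratio of $\lambda_u(j,x)$ to its conditional mean given $S$ is $1/p_S(j,x)$. The blank symbol contributes a nonnegative amount to the conditional mutual information, by Jensen's inequality. Hence
$$\zeta j_0\ge\mathbb E\sum_{j,x}\lambda_u(j,x)\log\frac1{p_S(j,x)}\ge j_0\log2\cdot\mathbb E\sum_jC4^jP(E_j(u)\setminus R_S).$$
It follows that $\mathbb E\rho(u,R_S)\le4\zeta/\log2\le6\zeta$.

By Markov's inequality and (8), some value of $S$ has two properties. First, $\mathbb E[\rho(u,R_S)\mid S]\le18\zeta$. Second, the posterior of $\theta$ has relative entropy at most $3\zeta mj_0$ from the uniform law. For this value, $\mathcal I'=\{k:\rho(u_k,R_S)\le\beta\}$ has posterior probability at least $1/2$. Data processing gives
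$$\tfrac12\log(|\mathcal I|/|\mathcal I'|)-\log2\le3\zeta mj_0\le KD\log(eC).\qquad∎$$

We now turn to moderate values. For $L\ge2$ and $(q_k,u_k)\in\mathcal Q(P,C)\times U_1$, define
$$s_k=\max\{1,|u_k|\},\qquad\nu_k=\tfrac12\big(q_k+Cu_k^2\mathbf 1\{|u_k|>1\}\big)\mathbf 1\{|u_k|<L\}\,P.$$
By (2), $\nu_k$ has mass at most one.

We use Theorem 1 of Mendelson and Vershynin (2003). It provides absolute constants $c_0,c_1>0$ such that, for every $[-1,1]$-valued class $\mathcal H$, probability measure $\mu$ and $\sigma\in(0,1)$, the class has an $L_2(\mu)$-cover at radius $\sigma$ of log-size at most $c_1\operatorname{fat}_{\mathcal H}(c_0\sigma)\log(2/\sigma)$.

**Lemma A.2 (A common sample for moderate values).** *Let $d=\min\{D,\operatorname{fat}(\gamma)\}$. For each $\beta\in(0,1]$ there is $K$ such that, if $r\ge K\gamma$, every finite family $(q_k,u_k)$ as above has a subfamily of relative size at least $e^{-Kd\log(CL)}$ in which*
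$$\nu_k\big[\min\{1,|u_k-u_l|/s_k\}\big]\le\beta\qquad\text{for all }k,l.$$

*Proof.* Complete each $\nu_k$ to a probability measure using a dummy point $\bot$ at which all members of $U$ vanish. Put $\sigma=\beta/12$. Fix $k$, and for $v\in U_1$ write $\ell_v=\min\{1,|v-u_k|/s_k\}$.

Call a sample *good for $k$* if every $v\in U_1$ within $\sigma$ of $u_k$ at all sample points has $\nu_k[\ell_v]\le\beta$. We claim that $m=\lceil Kd\rceil$ independent draws from $\nu_k$ are good with probability at least $1/2$.

Both $q_k$ and $C\mathbf 1\{|u_k|>1\}$ belong to $\mathcal Q(P,C)$. Therefore
$$\nu_k[(v-u_k)^2/s_k^2]\le\|v-u_k\|_{P,C}^2\le4.$$
If the sample is not good, fix a violating $v$ and draw a second sample of size $m\ge4/\beta^2$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ its average of $\ell_v$ is at least $\beta/2$ and its average of $(v-u_k)^2/s_k^2$ is at most $16$. In that event $\|v-u_k\|_\mu\le3$, where $\mu$ is the pooled empirical measure weighted by $s_k^{-2}$.

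Condition on the unordered pairs of corresponding sample points. The class $\{\ell_v:\|v-u_k\|_\mu\le3\}$ has a $[0,1]$-valued $\sigma$-cover in the pooled empirical $L_2$ norm, of log-size $O_\beta(d)$. If $d=D$, this follows from (Cov). Otherwise, apply the Mendelson–Vershynin bound to the functions $(v-u_k)/s_k$ clipped to $[-1,1]$, and take absolute values. The clipped class has fat-shattering dimension at scale $c_0\sigma$ at most $\operatorname{fat}(\gamma)$, provided $c_0\sigma r\ge\gamma$.

For the element covering $\ell_v$, the second average exceeds the first by at least $\beta/2-3\sigma=\beta/4$. Apply Hoeffding's inequality to random swaps within pairs. The probability that the first sample is not good is then at most $2\exp(O_\beta(d)-m\beta^2/32)\le1/2$. This proves the claim.

The *record* of a sample is $(x_i,\lfloor u_k(x_i)/\sigma\rfloor)_{i\le m}$. Consider the reference law that independently draws each point from $(P+\delta_\bot)/2$ and each integer uniformly from its at most $3L/\sigma$ possible values. For every $k$, the record has density at most $(6CL^3/\sigma)^m$ under this law. Thus the records of samples that are good for $k$ have reference probability at least $\frac12(6CL^3/\sigma)^{-m}$.

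By averaging, at least this fraction of the indices share one record whose sample is good for each of them. Any two of their functions are within $\sigma$ on that sample, which gives the conclusion. ∎

*Proof of Lemma 3.1.* If $\Lambda=\log(eN_\infty(\gamma))$, keep the largest group of functions in one ball of a supremum-norm cover. This suffices when $2\gamma\le\alpha r$.

Otherwise let $u_k=(f_k-g)/r$ and $\beta=\alpha^2/25$. If $\Lambda=D\log(eC)$, first apply Lemma A.1. Next apply (Cov) to the measure $C\mathbf 1_RP$, under which $U_1$ lies in the unit ball. Keep a fraction $e^{-KD}$ of the indices with $C\,P[(u_k-u_l)^2\mathbf 1_R]\le\beta$. Then apply Lemma A.2 with the same $L$.

If $\Lambda=\operatorname{fat}(\gamma)\log(eC/\gamma)$, take $R=\emptyset$ and $L=3/\gamma$, which exceeds every $|u_k|$, and apply only Lemma A.2. In both cases a fraction $e^{-K\Lambda}$ of the indices survives.

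For surviving $k,l$, split $P[q_k(u_k-u_l)^2]$ into three parts.

- The set $R$ contributes at most $\beta$.
- Points outside $R$ with $\max\{|u_k|,|u_l|\}\ge L$ contribute at most $4\rho(u_k,R)+4\rho(u_l,R)\le8\beta$.
- At the remaining points, put $s=\max\{s_k,s_l\}$. Then $(u_k-u_l)^2\le4s^2\min\{1,|u_k-u_l|/s\}$. Where $s=s_k$ we have $s^2q_kP\le2\nu_k$. Where $s=s_l>s_k$ we have $s^2q_kP\le Cu_l^2P\le2\nu_l$. These points contribute at most $16\beta$.

The total is at most $25\beta=\alpha^2$. ∎

### A.2 Concentration

Let $\bar Z$ be the average of $m$ independent variables in $[0,B]$. Bernstein's inequality implies
$$\Pr\Big(\big|\sqrt{\bar Z}-\sqrt{\mathbb E\bar Z}\big|>2\sqrt{Bx/m}\Big)\le2e^{-x}.\tag{11}$$
Also, if $0\le q\le C$ and $\sqrt{\hat P[q]}\le1+2z$, then $q/(1+2z)^2\in\mathcal Q(\hat P,C)$. For $\|u\|_\infty\le2$ this gives
$$\|u\|_{q\hat P}\le\|u\|_{\hat P,C}+4z.\tag{12}$$

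*Proof of Lemma 3.3(i).* Let $z=\sqrt{C\log(6/\delta)/m}$, and take the optimal $t$ and $q_u$ under $P$. Apply (11) to $C(u^2-t)_+$, $q_uu^2$ and $q_u$. The first application and (1) give $\|u\|_{\hat P,C}\le\|u\|_{P,C}+4z$. The other two and (12) give
$$\|u\|_{P,C}-4z\le\|u\|_{q_u\hat P}\le\|u\|_{\hat P,C}+4z.\qquad∎$$

*Proof of Lemma 3.3(ii).* Write $b=b_m(\delta)$. Let $\hat P'$ come from an independent sample of size $m$, and put $\tilde P=(\hat P+\hat P')/2$. Condition on the unordered pairs of corresponding points. For each $r_i=2^i\sqrt{C/m}\ge K\gamma$, take a witness list $V_i$ for $(\tilde P,\bar f,r_i)$ from Lemma 3.2. Let
$$z_i=\sqrt{C(\log|V_i|+i+\log(16/\delta))/m}.$$
Apply (11) to the random swaps within pairs. With probability at least $1-\delta/2$, every $v\in V_i$, for every such $i$, satisfies
$$\|v\|_{q_v\hat P}\ge\|v\|_{\tilde P,C}-4z_i,\qquad\sqrt{\hat P[q_v]}\le1+2z_i.$$

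Given $u=f-\bar f$, choose the least such $i$ with $r_i\ge\|u\|_{\tilde P,C}$, and a witness $v\in V_i$. Using $\hat P\le2\tilde P$ and (12),
$$\|u\|_{\tilde P,C}\le\|u\|_{\hat P,C}+(1+\sqrt2)\alpha r_i+8z_i\le\|u\|_{\hat P,C}+3\alpha r_i+Kb.$$
Since $r_i\le2\|u\|_{\tilde P,C}+Kb$, we obtain $(1-6\alpha)\|u\|_{\tilde P,C}\le\|u\|_{\hat P,C}+Kb$.

By (1), the seminorm is concave in the measure. Consequently, for all $f$,
$$\|u\|_{\hat P',C}\le2\|u\|_{\tilde P,C}-\|u\|_{\hat P,C}\le(1+13\alpha)\|u\|_{\hat P,C}+Kb.\tag{13}$$
Suppose that the first sample violates (ii) with a sufficiently larger constant, and fix a violating $f$. By part (i), the second sample then violates (13) with probability at least $1/2$. So (ii) fails with probability at most $\delta$. ∎

### A.3 Corollaries and extension

*Proof of Corollary 2.1.* Use $R_{\rm test}(\hat f)\le\|\hat f-f^\star\|_{P,C}^2$ and $\|\bar f-f^\star\|_{P,C}\le\varepsilon_\infty$. Square Theorem 2.1 and apply AM–GM to the cross term. The estimator does not depend on $\delta$, so integrating the tail gives the bound in expectation. ∎

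*Proof of Corollary 2.2.* Use accuracy $\eta/2$ in Theorem 2.1, and call its constant $K_0\ge1$. Put $c=\eta/(18K_0)$, $\gamma=c\tau$ and $\Psi(C)=\Lambda(\gamma,C)+\log(1/\delta)$.

If $\Psi(1)>n\gamma^2$, run WBR with $C=1$. Since $\varepsilon_\infty\le\gamma/c$, the entire training error is at most $K\Psi(1)/n$.

Otherwise choose $C\ge1$ with $C\Psi(C)=n\gamma^2$, which is possible by continuity. Then $C\le C_\tau$. Since $\tau-(2+\eta/2)\varepsilon_\infty\ge\eta\tau/6$, Theorem 2.1 gives
$$\|\hat f-f^\star\|_{P,C}\le(3+\eta/2)\varepsilon_\infty+2K_0\gamma<\tau+\varepsilon_\infty\le2\tau.$$
By (2), the tail is at most $4\tau^2/C=4\Psi(C)/(c^2n)$. In both cases, monotonicity of $\Psi$ finishes the proof. ∎

*Proof of Proposition 2.1.* The claim is trivial if $n=1$ or $C>n$. For each $j\ge0$ with $2^j\le2n$, put $\delta_j=\delta/(4(j+1)^2)$. On the first half of the data, run WBR with parameters $C=2^j$ and $\eta=1$ to obtain $g_j$. On the second half, form the objective $\mathcal L_j$ in (3) with $C=2^j$, center $g_j$ and $\alpha=\eta/100$.

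With probability at least $1-\delta$, Theorem 2.1 and Lemma 3.4 hold for every $j$ at level $\delta_j$. Then $\|g_j-\bar f\|_{P,2^j}\le5\varepsilon_\infty+KB(2^j)$, and (4) gives
$$\mathcal L_j(\bar f)\le(1+30\alpha)\varepsilon_\infty+K_1B(2^j)$$
for a constant $K_1$ that depends only on $\eta$.

Let $\hat f$ minimize $\max_j\{\mathcal L_j(f)-K_1B(2^j)\}$ over $\mathcal F$ to within $n^{-1/2}$. It satisfies the last display with $K_1+1$ in place of $K_1$. By (5),
$$\|\hat f-\bar f\|_{P,2^j}\le2(1+13\alpha)(1+30\alpha)\varepsilon_\infty+KB(2^j)\le(2+\eta)\varepsilon_\infty+KB(2^j).$$
Round $C$ up to a power of two, which changes $B(C)$ by at most an absolute factor, and apply the triangle inequality. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Let $x_0$ be a null point. Two distributions on $\{\pm1\}$ with means $a,a'\in[-1/2,1/2]$ have relative entropy at most $\frac43(a-a')^2$.

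*Upper bound.* Put $m=\lfloor n/(C\log(eC))\rfloor$ and $\gamma^2=8\mathfrak M_0(m)+1/m$. We first show that WBR has expected worst-case test error at most $(9+\eta)\varepsilon_\infty^2+K\gamma^2$. This is trivial if $\gamma>1$, so assume $\gamma\le1$.

Let $\mu$ be a finitely supported probability measure and $s\ge\gamma$. Suppose that $f_1,\dots,f_M\in\mathcal F$, with $M\ge2$, have pairwise $L_2(\mu)$-distances above $s$ and lie within $2s$ of some $f_0\in\mathcal F$. Under
$$P=(\gamma/s)^2\mu+\big(1-(\gamma/s)^2\big)\delta_{x_0},$$
they are $\gamma$-separated and lie within $2\gamma$ of $f_0$. With labels in $\{\pm1\}$, Fano's inequality gives
$$\frac{\gamma^2}8\ge\mathfrak M_0(m)\ge\frac{\gamma^2}4\left(1-\frac{16m\gamma^2/3+\log2}{\log M}\right).$$
Thus $\log M\le13m\gamma^2$. A maximal separated set is a cover, so $D(\gamma)\le13m\gamma^2$. Hence $C\Lambda(\gamma,C)/n\le13\gamma^2$, and Corollary 2.1 gives the claimed error.

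It remains to remove $1/m$. Let $\Delta$ be the supremum-norm diameter of $\mathcal F$. If $\Delta>0$, choose two functions and a point $x$ where they differ by $\Delta'\ge\Delta/2$. Put mass $\min\{1,1/(m\Delta'^2)\}$ on $x$ and the rest on $x_0$. The two sample laws have relative entropy at most $4/3$, so the two-point method gives
$$\mathfrak M_0(m)=\Omega(\min\{\Delta^2,1/m\}).$$
If $\Delta^2\ge1/m$, this shows that $\gamma^2=O(\mathfrak M_0(m))$. Otherwise every proper estimator has error at most $(\varepsilon_\infty+\Delta)^2\le2\varepsilon_\infty^2+O(\mathfrak M_0(m))$.

*Lower bounds.* Let $\mathcal D$ be any well-specified distribution, and let $y_0$ be the common value of the class at $x_0$. Use $\mathcal D$ for testing and $\mathcal D/C+(1-1/C)\delta_{(x_0,y_0)}$ for training.

With probability at least $1/2$, at most $2n/C$ training examples come from the first component. A learner with $\lceil2n/C\rceil$ examples from $\mathcal D$ can simulate the training sample conditioned on this event. Conditioning at most doubles the expected error of any estimator. Hence $\mathfrak M_0(\lceil2n/C\rceil)\le2\mathfrak M(n,C,\varepsilon_\infty)$.

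For the last claim, take $P=Q$ uniform on $N$ points. Let $f^\star$ be a fixed member of $\mathcal F$ plus independent uniform signs times $\varepsilon_\infty$ at these points. Each unobserved point has expected squared error at least $\varepsilon_\infty^2$. The risk is therefore at least $(1-n/N)\varepsilon_\infty^2$. Let $N\to\infty$. ∎

### B.2 Proof of Theorem 4.2

For the upper bound, take $\gamma=(C\log(eC)/n)^{1/(2+p)}$ and $\eta=1$ in Corollary 2.1. The bound is trivial if $\gamma>1$.

*The class.* The domain consists of a null point and disjoint copies $\Pi_{h,N}$ of the affine plane $\mathbb F_N^2$, for all $h\ge1$ and all powers of two $N\ge2$. For $a\in\{1/2,1/4,\dots\}$, let $k_a=\lceil a^{-p}\rceil$. The class $\mathcal F_p$ contains zero and all functions $a\mathbf 1_E$, where for some $N$ the set $E$ consists of one nonvertical line in each of $\Pi_{1,N},\dots,\Pi_{k_a,N}$.

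For fixed $a$, these sets have VC dimension at most $2k_a$. Indeed, a shattered set lies in the planes for one value of $N$, and it has at most two points in each plane because two points determine a line.

Haussler (1995) bounds the $L_1$ packing number at scale $t\le1$ of a class of VC dimension $d$ by $e(d+1)(2e/t)^d$, under any probability measure. So, for $a\ge\gamma$, the functions of amplitude $a$ have an $L_2$-cover at radius $\gamma$ of log-size
$$O(k_a\log(ea/\gamma))=O_p(\gamma^{-p}).$$
There are at most $\log_2(1/\gamma)$ such amplitudes, and zero covers all the others. Hence $D(\gamma)=O_p(\gamma^{-p})$.

*The distributions.* Let $N\ge64$ be the largest power of two not exceeding $C$. Take the largest amplitude with $a^{2+p}\le N\log N/(2n)$, and put $k=k_a$. Then
$$a^2=\Omega\big((C\log(eC)/n)^{2/(2+p)}\big),\qquad\lambda:=\frac{na^2}{kN}\le\frac12\log N.$$
Let $P$ be uniform on $\Pi_{1,N}\cup\dots\cup\Pi_{k,N}$. Choose the $k$ lines independently and uniformly, set $f^\star=a\mathbf 1_E$, and use labels in $\{\pm1\}$. Let $Q=\frac12P+\frac12\mathrm{Unif}(E)$. Its density ratio is at most $(1+N)/2\le C$.

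*Membership of a point cannot be tested.* Fix one plane and condition on the lines in the others. Let $\mathbb P_0$ be the sample law when the regression function vanishes on this plane. A line $\ell$ in it has likelihood ratio $W_\ell=\prod_i(1+ay_i\mathbf 1\{x_i\in\ell\})$, and
$$\mathbb E_0[W_\ell W_{\ell'}]=\big(1+a^2P(\ell\cap\ell')\big)^n\le\begin{cases}e^\lambda,&\ell=\ell',\\ e^{\lambda/N},&\ell\ne\ell'.\end{cases}$$
A uniform mixture over at least $N$ lines therefore has $\chi^2$-divergence from $\mathbb P_0$ at most $N^{-1/2}+e^{\lambda/N}-1\le0.16$. Its total variation distance from $\mathbb P_0$ is at most $0.2$.

A point $x$ of the plane lies on $N$ nonvertical lines and misses $N^2-N$ of them. The sample laws given $x\in E$ and given $x\notin E$ are thus within $0.4$ in total variation. This remains true after averaging over the other planes. Since $(z-a)^2+z^2\ge a^2/2$ for all $z$, every estimator satisfies
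$$\mathbb E[(\hat f(x)-a)^2\mid x\in E]+\mathbb E[\hat f(x)^2\mid x\notin E]\ge0.3a^2.$$

The event $x\in E$ has probability $1/N$, and on it $Q(x)\ge1/(2kN)$. Its complement has probability at least $1/2$, and on it $Q(x)=1/(2kN^2)$. Each of the $kN^2$ points therefore contributes at least $0.3a^2/(4kN^2)$ to the Bayes risk. Summing gives $\mathfrak M(n,C,0)\ge a^2/14$. Combining this with the bound $\varepsilon_\infty^2$ from Theorem 4.1 completes the proof. ∎
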